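# Sharp error bounds for solving monotone affine variational inequalities by successive minimization

Claude

*Autonomous unpublished manuscript*

A monotone affine variational inequality with a symmetric matrix is a single minimization problem over its feasible set $X$. We determine how accurately an asymmetric problem can be solved by $N$ minimizations over $X$, when the matrix is known, the objectives are arbitrary lower semicontinuous functions, and $X$ is accessible in no other way. For matrices of norm at most $L$ and monotonicity modulus $\mu>0$, the best worst-case error reduction is exactly $((L-\mu)/(L+\mu))^{N/2}$, which $N$ Euclidean projections already achieve. For deterministic procedures this holds in every dimension $n\ge 2N+3$, even if joint minimization over $k$ copies of $X$ is allowed at cost $k$. For randomized procedures whose subproblems each involve one copy of $X$, it holds in the limit of large dimension, even if $N$ counts rounds of many parallel minimizations. Corresponding bounds on the gap function are given for $\mu=0$. We also show that an iteration of Ferris and Mangasarian can fail to converge, and find the sharp asymmetry threshold for its unregularized form.

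Keywords: Variational inequalities, iterative quadratic programming, error bounds, oracle complexity, zero-sum games.

## 1. Introduction

Our subject is the problem of finding $\bar x\in X$ such that

$$(x-\bar x)^{\mathrm T}(M\bar x+q)\ge 0,\quad \forall x\in X, \tag{1}$$

where $X\subset\mathbb R^n$ is nonempty, closed and convex, and where, for some $0\le\mu<L$,

$$x^{\mathrm T}Mx\ge\mu\|x\|^2,\qquad \|Mx\|\le L\|x\|,\qquad \forall x\in\mathbb R^n. \tag{2}$$

For symmetric $M$, problem (1) is a convex quadratic program over $X$. For asymmetric $M$, a classical approach is to solve a sequence of optimization problems over $X$ [2, 8, 13]. Ferris and Mangasarian [4], who wished to avoid computing multipliers, proposed

$$x^{j+1}\in\arg\min_{x\in X}\ (x-x^j)^{\mathrm T}(Mx+q)+\frac\gamma2\|x-x^j\|^2,\qquad\gamma\ge0, \tag{3}$$

and left its convergence open. Behind this proposal lies a general question: how well can *any* sequence of optimization problems over $X$ solve (1)?

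To make the question precise, let $X$ be compact. A *procedure* is given $M$, $q$, a starting point $x^0$ and a ball containing $X$. It learns about $X$ only through calls. In a *call of order $k$* it names a lower semicontinuous function $f:(\mathbb R^n)^k\to\mathbb R\cup\{+\infty\}$ and receives a global minimizer of $f$ over $X^k$, with ties broken lexicographically. The call has *cost* $k$. All other computation is free, and the procedure ends by returning a point $\hat x$.

The objectives may be chosen adaptively, need not be convex, and may encode closed side constraints. The model thus contains (3), projections in variable metrics, Bregman steps and linear minimization. It also contains reformulations that couple several feasible points.

When $\mu>0$ we measure the distance to the unique solution $\bar x$. When $\mu=0$ we require $\hat x\in X$ and use the gap function $G$. Put

$$t:=\sqrt{\frac{L-\mu}{L+\mu}},\qquad G(x):=\max_{y\in X}\,(x-y)^{\mathrm T}(My+q). \tag{4}$$

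With $N$ projections, a form of Tseng's method [15] reduces the distance by the factor $t^N$. For $\mu=0$ it attains $G\le LR^2/(2N)$ if $X$ lies within distance $R$ of $x^0$. Our main results show that the freedom in the model gives essentially nothing more.

* If $n\ge2N+3$, no deterministic procedure of cost $N$ guarantees a factor below $t^N$, or a gap below $LR^2/(2N+1)$ (theorem 6).
* As $n\to\infty$, no randomized procedure with $N$ rounds of parallel calls of order one improves on $t^N$ or on $LR^2/(2N)$. The dimension needed grows only logarithmically with the number of calls per round (theorem 10).

The hard sets are polytopes. These results concern access to $X$ rather than running time. If the inequalities defining a polyhedral $X$ are available, one convex quadratic program in $x$ and the multipliers solves (1); see [4, (35)] and [1]. Our bounds give the price of replacing that description by an optimizer over $X$.

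Earlier lower bounds restrict the subproblem or hide the matrix. They treat gradients and matrix-vector products [3, 11, 12], linear minimization [6], best responses [5], and proximal or fixed-point steps in a fixed metric [14, 16, 17]. The closest are the bounds of Zhang, Hong and Zhang [17] for proximal methods on saddle point problems and the exact bounds of Park and Ryu [14]. Their arguments depend on the form of the oracle's answer, and do not cover even quadratic programs with freely chosen Hessians. We know of no earlier bound of this kind for arbitrary objectives.

Section 2 gives the upper bounds, examines (3) and introduces the test problem. Sections 3 and 4 prove the two lower bounds.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\|x\|_S^2:=x^{\mathrm T}Sx$, and $\Pi_X$ is the Euclidean projection onto $X$. The symbol $i$ is the imaginary unit and $v^*$ is the conjugate transpose of $v$. Between symmetric matrices, $\preceq$ is the semidefinite order.

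## 2. Preliminary background

Write $F(x):=Mx+q$ and consider the iteration

$$y^j=\Pi_X\Big(x^j-\frac1LF(x^j)\Big),\qquad x^{j+1}=y^j-\frac{(M-\mu I)(y^j-x^j)}{L+\mu}. \tag{5}$$

This is Tseng's method [15] with the term $\mu I$ moved to the backward step. The averaging used below is as in [10]. We claim no novelty for the next result, and include its proof because the constants matter.

**PROPOSITION 1**

(*Error bounds for $N$ projections*)

Let (2) hold and let $N\ge1$.

(i) If $\mu>0$, then $\|x^N-\bar x\|\le t^N\|x^0-\bar x\|$.

(ii) If $\mu=0$ and $X$ lies within distance $R$ of $x^0$, then $\hat x:=\frac1N\sum_{j<N}y^j$ belongs to $X$ and $G(\hat x)\le LR^2/(2N)$.

*Proof*

Fix $w\in X$ and put $a=y^j-w$, $u=y^j-x^j$ and $g=(M-\mu I)u$. By (2), $\|g\|^2\le(L^2-\mu^2)\|u\|^2$. The projection gives $(Lu+F(x^j))^{\mathrm T}a\le0$. Since $F(x^j)=F(y^j)-g-\mu u$, we obtain

$$g^{\mathrm T}a\ge(L-\mu)u^{\mathrm T}a+\mu\|a\|^2+F(w)^{\mathrm T}a.$$

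Therefore

$$\begin{aligned}(L+\mu)\|x^{j+1}-w\|^2&=(L+\mu)\|a\|^2-2g^{\mathrm T}a+\frac{\|g\|^2}{L+\mu}\\&\le(L-\mu)\|x^j-w\|^2-2(y^j-w)^{\mathrm T}F(w).\end{aligned}$$

For (i), take $w=\bar x$. For (ii), sum over $j$ and maximize over $w$. □

Suppose that $M$ is positive definite, with symmetric part $S$ and skew part $K$. The nonzero singular values of $\hat K:=S^{-1/2}KS^{-1/2}$ occur in pairs. List each pair once as

$$\tan\theta_1\ge\tan\theta_2\ge\cdots,\qquad 0\le\theta_j<\pi/2,$$

and continue the list by zeros. In the variable $S^{1/2}x$ the matrix becomes $I+\hat K$, for which $\mu=1$ and $L=\sec\theta_1$. In that variable, each step of (5) solves a quadratic program whose Hessian is a multiple of $S$, and it reduces $\|x-\bar x\|_S$ by the factor $\tan(\theta_1/2)$. Iteration (3) with $\gamma=0$ also uses a multiple of $S$, but is less effective.

**PROPOSITION 2**

If $M$ is positive definite and $\gamma=0$, then (3) satisfies

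$$\|x^{j+1}-\bar x\|_S\le\frac{1}{2\cos\theta_1}\|x^j-\bar x\|_S.$$

In particular, it converges whenever $\theta_1<\pi/3$.

*Proof*

The objective of (3) has gradient $(2S+\gamma I)(x-x^j)+F(x^j)$. Thus $x^{j+1}$ is the projection of $x^j-(2S)^{-1}F(x^j)$ onto $X$ in the norm $\|\cdot\|_S$, and $\bar x$ is a fixed point. The projection is nonexpansive in this norm, and the affine map preceding it has Lipschitz constant $\frac12\|I-\hat K\|=\frac12\sec\theta_1$. □

The threshold $\pi/3$ is sharp, and no fixed $\gamma$ makes (3) converge for all positive definite matrices.

**EXAMPLE 3**

Let $X=\mathbb R^2_+$, let $M$ be the rotation through $\theta\in(0,\pi/2)$, and let $q=-M\bar x$ with $\bar x>0$. Then $\theta_1=\theta$, and (3) reads

$$x^{j+1}=\Pi_X\big(\bar x+T(x^j-\bar x)\big),\qquad T=\frac{M^{\mathrm T}+\gamma I}{2\cos\theta+\gamma}.$$

Suppose that $4\cos^2\theta+2\gamma\cos\theta\le1$. Then $T$ is a rotation multiplied by a scalar not less than one. Hence $\|x^{j+1}-\bar x\|\ge\|x^j-\bar x\|$ whenever $x^{j+1}>0$. Since $\bar x$ is the only possible limit, the iteration fails to converge from every $x^0\ne\bar x$.

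We now define the data used in both lower bounds. By scaling, take $L=1$, and write $\mu=\cos\theta$ with $0<\theta\le\pi/2$, so that $t=\tan(\theta/2)$. Identify $\mathbb R^{2d+1}$ with $\mathbb R\times\mathbb C^d$, write its points as $x=(\xi,z)$, and set

$$M(\xi,z)=(\mu\xi,\,e^{-i\theta}z),\qquad q=(-1-\mu,\,0),\qquad x^0=(1,0). \tag{6}$$

Then (2) holds, and $M$ is skew when $\mu=0$. These data are invariant under unitary changes of the variable $z$. Define the symmetric bilinear form

$$Q(x,x'):=(\operatorname{Re}z)^{\mathrm T}\operatorname{Re}z'-(\operatorname{Im}z)^{\mathrm T}\operatorname{Im}z'-\xi\xi'.$$

For $a\in\mathbb R^d$ let $x[a]:=(1,(1+it)a)$. Because $e^{-i\theta}(1+it)=1-it$, we have $F(x[a])=(-1,(1-it)a)$. Consequently, for every $y$,

$$y^{\mathrm T}F(x[a])=Q(y,x[a]),\qquad Q(x[a],x[a])=(1-t^2)\|a\|^2-1. \tag{7}$$

*Remark*

Lower bounds pass from a subspace to the whole space. If $X$ and $x^0$ lie in a subspace $W$, then (1) and the values of $G$ on $X$ depend only on the compressions of $M$ and $q$ to $W$. Calls restrict to calls on $W$, and projecting $\hat x$ onto $W$ does not increase its distance from $\bar x$. We may therefore append coordinates on which $M=\mu I$.

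## 3. Lower bounds for deterministic procedures

We construct $X$ in response to the calls, in the manner of [11]. Call a real linear subspace $E$ of $\mathbb R\times\mathbb C^d$ *admissible* if, after some unitary change of $z$, we have $Q(y,y)\ge0$ for all $y\in E$. Every subspace of an admissible subspace is admissible.

Each call will be answered as favorably as admissibility permits. We must then show that no admissible subspace of dimension $N$ locates the solution well. The key is that the unitary change can be chosen in a special way.

**LEMMA 4**

Let $E$ be admissible and of dimension $r\ge1$. After a unitary change of $z$,

$$E=\{(\beta^{\mathrm T}u,\ C(u+iZu))\mid u\in\mathbb R^r\}, \tag{8}$$

where $\beta\in\mathbb R^r$, $C\in\mathbb R^{d\times r}$ and $Z\in\mathbb R^{r\times r}$ satisfy

$$C^{\mathrm T}C=I,\qquad \beta\beta^{\mathrm T}+Z^{\mathrm T}Z\preceq I, \tag{9}$$

and all eigenvalues of $Z$ lie on the imaginary axis.

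*Proof*

Choose a basis, so that $E=\{(\beta^{\mathrm T}u,Vu)\mid u\in\mathbb R^r\}$ with $V\in\mathbb C^{d\times r}$. For unitary $U$, write $UV=C+iD$ with $C,D$ real, and put

$$\Gamma(U):=C^{\mathrm T}C-D^{\mathrm T}D-\beta\beta^{\mathrm T}.$$

Admissibility says that $\Gamma(U)\succeq0$ for some $U$. For $\nu=1,2,\dots$, let $U_\nu$ minimize $\operatorname{tr}\exp(-\nu\Gamma(U))$ over the unitary group. The minimum is at most $r$, so

$$\Gamma(U_\nu)\succeq-\frac{\ln r}{\nu}I. \tag{10}$$

Let $U_\nu V=C_\nu+iD_\nu$, and let $\Lambda_\nu:=\exp(-\nu\Gamma(U_\nu))$, which is positive definite. For real symmetric $\Sigma$, consider the curve $s\mapsto e^{is\Sigma}U_\nu$. At $s=0$ the derivatives of $C$ and $D$ are $-\Sigma D_\nu$ and $\Sigma C_\nu$. The derivative of the objective is therefore $4\nu\operatorname{tr}(\Sigma D_\nu\Lambda_\nu C_\nu^{\mathrm T})$. It vanishes for every $\Sigma$, whence

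$$D_\nu\Lambda_\nu C_\nu^{\mathrm T}+C_\nu\Lambda_\nu D_\nu^{\mathrm T}=0. \tag{11}$$

Pass to a subsequence with $U_\nu\to U$, and write $UV=C+iD$. By (10), $\Gamma(U)\succeq0$. If $Cu=0$, this forces $Du=0$ and $\beta^{\mathrm T}u=0$, and hence $u=0$. Thus $C$ has full column rank, as does $C_\nu$ for large $\nu$.

For such $\nu$, multiplying (11) on the right by $C_\nu(C_\nu^{\mathrm T}C_\nu)^{-1}\Lambda_\nu^{-1}$ shows that $D_\nu=C_\nu Z_\nu$ for some real $Z_\nu$. Substitution in (11) shows that $Z_\nu\Lambda_\nu$ is skew. So $Z_\nu$ is similar to the skew matrix $\Lambda_\nu^{-1/2}(Z_\nu\Lambda_\nu)\Lambda_\nu^{-1/2}$, and its eigenvalues lie on the imaginary axis.

The matrices $Z_\nu=(C_\nu^{\mathrm T}C_\nu)^{-1}C_\nu^{\mathrm T}D_\nu$ converge to a matrix $Z$ with the same property, and $D=CZ$. Finally, change the basis of $E$ so that $C^{\mathrm T}C=I$. This replaces $Z$ by a similar matrix and turns $\Gamma(U)\succeq0$ into (9). □

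**LEMMA 5**

Let $\beta$ and $Z$ be as in lemma 4, and let $0<t\le1$. Then $\alpha:=(I-tZ^{\mathrm T})^{-1}\beta$ satisfies

$$\|\alpha\|^2\le1+t^2+\dots+t^{2(r-1)}.$$

*Proof*

The inverse exists for every real $t$, so by continuity we may assume $t<1$. Put $T:=(tI-Z)(I-tZ)^{-1}$. The usual identity for this Möbius transformation, together with (9), gives

$$I-T^{\mathrm T}T=(1-t^2)(I-tZ^{\mathrm T})^{-1}(I-Z^{\mathrm T}Z)(I-tZ)^{-1}\succeq(1-t^2)\alpha\alpha^{\mathrm T}.$$

All singular values of $T$ are therefore at most one, and the smallest is at least $|\det T|$. If $i\omega_1,\dots,i\omega_r$ are the eigenvalues of $Z$, then

$$|\det T|^2=\prod_{j=1}^r\frac{t^2+\omega_j^2}{1+t^2\omega_j^2}\ge t^{2r}.$$

Hence $(1-t^2)\|\alpha\|^2\le1-t^{2r}$. □

**THEOREM 6**

(*Lower bound for arbitrary objectives on products of the feasible set*)

Let $0\le\mu<L$, $N\ge1$ and $n\ge2N+3$. There are $M$ satisfying (2), $q$, $x^0$ and $R>0$ with the following property. For every deterministic procedure of total cost at most $N$, there is a polytope $X$ within distance $R$ of $x^0$ on which its output satisfies:

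(i) if $\mu>0$, then $\|\hat x-\bar x\|\ge t^N\|x^0-\bar x\|>0$;

(ii) if $\mu=0$, then either $\hat x\notin X$ or $G(\hat x)\ge LR^2/(2N+1)$.

In case (ii), $M$ is skew.

*Proof*

Use (6) with $d=N+1$. Put $R^2=(1+t^2)/(1-t^2)$ in case (i) and $R^2=2N+1$ in case (ii). The closed ball $B$ of radius $R$ about $x^0$ contains the origin.

Given a call of order $k$, consider all tuples in $B^k$ whose components, together with those of all earlier answers, span an admissible subspace. This candidate set contains the zero tuple. It is compact, because the unitary group is compact. Answer with the lexicographically first minimizer of the objective over the candidate set.

Let $\hat x$ be the resulting output, let $Y$ be the set of components of all answers, and let $E$ be the span of $Y$. Then $E$ is admissible and $r:=\dim E\le N$.

Suppose that $x^+\in B$ and that $E+\mathbb Rx^+$ is admissible. Set

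$$X:=\operatorname{conv}(Y\cup\{x^+\}). \tag{12}$$

For each call, $X^k$ contains the answer and is contained in the candidate set. So every answer is correct for $X$, and the procedure run on $X$ returns $\hat x$. It remains to choose $x^+$.

Adopt the coordinates of lemma 4 and take $\alpha$ from lemma 5. If $r=0$, read $\alpha$ and $C\alpha$ as zero. By (9), $Q$ is positive semidefinite on $E$. Since $d>r$, there is a unit vector $e\in\mathbb R^d$ with $C^{\mathrm T}e=0$. For $y\in E$ written as in (8), and any real $\rho$,

$$Q(y,x[C\alpha+\rho e])=u^{\mathrm T}(\alpha-tZ^{\mathrm T}\alpha-\beta)=0. \tag{13}$$

(i) Define $\rho>0$ by

$$\rho^2:=\frac1{1-t^2}-\|\alpha\|^2\ge\frac{t^{2N}}{1-t^2},$$

where the inequality follows from lemma 5. The two points $x[C\alpha\pm\rho e]$ are at distance $R$ from $x^0$. Their distance from each other is $2\rho\sqrt{1+t^2}\ge2t^NR$. Let $x^+$ be one of them that is at distance at least $t^NR$ from $\hat x$.

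By (7) and (13), $Q(y,x^+)=0$ for all $y\in E+\mathbb Rx^+$. Hence this subspace is admissible. By (7) it is also orthogonal to $F(x^+)$. Thus $x^+$ is the solution of (1) on the set (12), which proves (i).

(ii) Now $t=1$. Choose the sign of $e$ so that $e^{\mathrm T}\operatorname{Re}\hat z\le0$, where $\hat x=(\hat\xi,\hat z)$, and put

$$x^+:=x[C\alpha]+(0,e).$$

By lemma 5, $\|x^+-x^0\|^2=2\|\alpha\|^2+1\le R^2$. By (7) and (13), $Q(x^+,x^+)=-1+1=0$ and $Q(y,x^+)=0$ for $y\in E$. So $E+\mathbb Rx^+$ is admissible, and we may use (12).

The vector $F(x^+)=F(x[C\alpha])+(0,-ie)$ is orthogonal to $E$. Since $M$ is skew, $(x^+)^{\mathrm T}F(x^+)=q^{\mathrm T}x^+=-1$.

If $\hat x\in X$, then $\hat x=y+\lambda x^+$ with $y\in E$ and $\lambda\ge0$. But $\lambda=e^{\mathrm T}\operatorname{Re}\hat z\le0$, so $\hat x\in E$. Therefore

$$G(\hat x)\ge(\hat x-x^+)^{\mathrm T}F(x^+)=1=\frac{R^2}{2N+1}.\qquad\square$$

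*Remark*

The basis in which ties are broken plays no role in the proof. By scaling, $R$ may be any positive number. After a translation, $X$ is a polyhedron in the nonnegative orthant, as in [4].

The obstruction is not confined to the matrix (6). It is present in every positive definite matrix with enough asymmetry.

**COROLLARY 7**

(*Lower bound for a prescribed matrix*)

Let $M$ be any positive definite matrix of order $n\ge4N+3$. There are $q$ and $x^0$ such that every deterministic procedure of cost at most $N$ has, on some polytope with $\bar x\ne x^0$,

$$\|\hat x-\bar x\|_S\ge\tan^N(\theta_{N+1}/2)\,\|x^0-\bar x\|_S.$$

The factor $\tan^N(\theta_1/2)$ is always attainable by $N$ convex quadratic programs over $X$.

*Proof*

The last assertion was noted after proposition 1. For the first, change variables so that $S=I$. Put $\tau_j=\tan\theta_j$ and $\tau=\tau_{N+1}$; we may assume $\tau>0$.

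The real normal form of $K$ provides mutually orthogonal invariant planes with orthonormal bases $e_j,f_j$ such that $e_j^{\mathrm T}Kf_j=\tau_j$, for $j\le N+1$. Their orthogonal complement has dimension at least $2N+1$. Take one vector from each remaining plane of the normal form, together with a basis of the kernel. This yields orthonormal vectors $g_0,\dots,g_N$ in the complement with $g_j^{\mathrm T}Kg_l=0$ for all $j,l$. Set

$$f_j':=\frac\tau{\tau_j}f_j+\sqrt{1-\frac{\tau^2}{\tau_j^2}}\;g_j\quad(1\le j\le N),\qquad f'_{N+1}:=f_{N+1}.$$

The $2N+3$ vectors $g_0,e_j,f'_j$ are orthonormal. The compression of $M$ to their span is $\sec\theta_{N+1}$ times the matrix (6) with $\theta=\theta_{N+1}$. Multiplying $M$ and $q$ by a positive number does not change (1), so theorem 6 applies on this subspace. □

In particular, if also $\operatorname{rank}(M-M^{\mathrm T})\ge2N+2$, no deterministic procedure of cost $N$ can guarantee an exact solution, however close $x^0$ is to it.

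Calls of higher order also let us treat games in which the two strategy sets are optimized over jointly.

**COROLLARY 8**

(*Zero-sum games*)

Take $M,q,x^0,R$ from theorem 6(ii), and consider the biaffine game

$$\min_{x\in X}\max_{y\in X}\ \Phi(x,y),\qquad\Phi(x,y):=x^{\mathrm T}My+q^{\mathrm T}(x-y).$$

Suppose a deterministic procedure minimizes arbitrary lower semicontinuous functions of several strategies of both players, using at most $N$ strategy vectors in total. Then, for some polytope $X$ within distance $R$ of $x^0$, its output $(\hat x,\hat y)$ is infeasible or has duality gap at least $2LR^2/(2N+1)$.

*Proof*

Since $M$ is skew, $\Phi(x,y)=(x-y)^{\mathrm T}F(y)=-\Phi(y,x)$. The duality gap of a feasible pair is therefore $G(\hat x)+G(\hat y)$. By convexity this is at least $2G((\hat x+\hat y)/2)$. Apply theorem 6(ii) to the procedure that returns this midpoint. □

## 4. Lower bounds for randomized and parallel procedures

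Against a randomized procedure, $X$ must be fixed in advance. We use a chain of random half-spaces and show that each round uncovers at most one link. This scheme is familiar from [9, 16]. The new ingredient is lemma 9, which makes it work for arbitrary objectives. That lemma says that the minimizer under a random constraint with normal $v$ rarely has a substantial component along $iv$.

We need Lévy's concentration inequality [7, theorem 2.3]. On the unit sphere of $\mathbb C^m$, $m\ge2$, the points at distance at least $s$ from a set of probability at least $1/2$ have probability at most $e^{-(m-1)s^2}$. It has two immediate consequences.

(a) Of two sets at distance at least $s$ from each other, one has probability at most $e^{-(m-1)s^2/4}$.

(b) If $z$ is fixed and $\|z\|\le R$, each of the four events $\pm\operatorname{Re}v^*z>\eta$ and $\pm\operatorname{Im}v^*z>\eta$ has probability at most $e^{-(m-1)\eta^2/R^2}$.

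**LEMMA 9**

Let $v$ be uniform on the unit sphere of a complex subspace of $\mathbb C^d$ of dimension $m\ge2$. Let $Y\subset\mathbb R\times\mathbb C^d$ be compact, with $\|z\|\le R$ on $Y$. Let $h$ be continuous, and suppose that

$$Y(v):=\{x=(\xi,z)\in Y\mid\operatorname{Re}v^*z\ge h(x)\}$$

is never empty. Let $x(v)=(\xi(v),z(v))$ be the lexicographically first minimizer over $Y(v)$ of a fixed lower semicontinuous $f$. Then, for $0<\eta\le R$,

$$\Pr\{\operatorname{Im}v^*z(v)>\eta\}\le8\delta,\qquad\delta:=\exp\Big(-\frac{(m-1)\eta^4}{64R^4}\Big).$$

*Proof*

Order points first by the value of $f$ and then lexicographically, and denote this total order by $\le_f$. The map $x(\cdot)$ is Borel, being obtained by finitely many successive minimizations over compact sections of Borel sets. Let $\mathcal A$ be the event in question, and assume $\Pr\mathcal A>0$.

Choose $\varphi\in(0,\pi/2)$ with $\sin\varphi=\eta/(2R)$, and put $s=\eta^2/(4R^2)$. For $v\in\mathcal A$ write $v^*z(v)=a+ib$. Then

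$$\operatorname{Re}\,(e^{i\varphi}v)^*z(v)=a\cos\varphi+b\sin\varphi\ge a-R\sin^2\varphi+\eta\sin\varphi=a+sR.$$

So $x(v)\in Y(v')$ for every $v'$ on the sphere within distance $s$ of $e^{i\varphi}v$. Hence

$$v\in\mathcal A,\quad\|v'-e^{i\varphi}v\|\le s\quad\Longrightarrow\quad x(v')\le_f x(v). \tag{14}$$

We next find an approximate median of $x(v)$ on $\mathcal A$. Let $v,v'$ be independent, each conditioned on $\mathcal A$. Let $\sigma$ be the probability of the set of $v'$ for which $\Pr_v\{x(v)\le_f x(v')\}<1/4$. By symmetry, the probability that both vectors lie in this set and $x(v)\le_f x(v')$ is at least $\sigma^2/2$. If $\sigma>0$, it is also less than $\sigma/4$. Thus $\sigma<1/2$.

The same argument applies to the reversed order, so some $v'$ lies in neither exceptional set. For $y=x(v')$, both of the sets

$$\mathcal A_-:=\{v\in\mathcal A\mid x(v)\le_f y\},\qquad\{v\in\mathcal A\mid x(v)\ge_f y\}$$

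have unconditional probability at least $\frac14\Pr\mathcal A$.

By (b), applied to the fixed point $y$, the set $\{v\in\mathcal A\mid x(v)=y\}$ has probability at most $\delta$. So $\mathcal A_+:=\{v\mid x(v)>_f y\}$ has probability at least $\frac14\Pr\mathcal A-\delta$.

By (14), the sets $e^{i\varphi}\mathcal A_-$ and $\mathcal A_+$ are at distance at least $s$. Multiplication by $e^{i\varphi}$ preserves probability, so (a) gives $\frac14\Pr\mathcal A-\delta\le\delta$. □

In the next theorem, the calls of a round may depend measurably on a random seed and on the answers from all earlier rounds.

**THEOREM 10**

(*Lower bound for randomized parallel minimization*)

Let $0\le\mu<L$, $N\ge1$ and $0<\varepsilon<1$. There is a constant $c=c(N,\varepsilon,\mu/L)$ such that, whenever $p\ge1$ and $n\ge c\ln(2p)$, there are $M$ satisfying (2), $q$, $x^0$ and $R>0$ with the following property. Consider any randomized procedure with $N$ rounds, each consisting of at most $p$ calls of order one. There is a polytope $X$ within distance $R$ of $x^0$ on which, with probability at least $1-\varepsilon$:

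(i) if $\mu>0$, then $\|\hat x-\bar x\|\ge(1-\varepsilon)\,t^N\|x^0-\bar x\|>0$;

(ii) if $\mu=0$, then either $\hat x\notin X$ or $G(\hat x)\ge(1-\varepsilon)LR^2/(2N)$.

*Proof*

Use (6) with $d\ge N+2$. Let $v_1,\dots,v_{N+1}$ be the first columns of a uniformly random unitary matrix, independent of the seed. Define real linear forms by

$$a_j(x)+ib_j(x):=v_j^*z,\qquad b_0(x):=\xi.$$

In case (i) put $\rho=t^N/\sqrt{1-t^2}$. In case (ii) let $\rho\in(0,1)$ be small. Set $\lambda_j=t^{j-1}$ for $j\le N$, $\lambda_{N+1}=\rho$, and

$$x^+:=\Big(1,\ (1+it)\sum_{j=1}^{N+1}\lambda_jv_j\Big).$$

The distance $R_0:=\|x^+-x^0\|$ is not random and exceeds one. Its square is $(1+t^2)/(1-t^2)$ in case (i) and $2(N+\rho^2)$ in case (ii). Fix $R>R_0$ and a polytope $B$ lying between the balls of radii $R_0$ and $R$ about $x^0$.

Put $\ell_j:=a_j-b_{j-1}$ for $j\le N$, and

$$\ell_{N+1}:=\begin{cases}a_{N+1}-tb_{N+1}-\sqrt{1-t^2}\,b_N&\text{in case (i)},\\ a_{N+1}-\rho b_N&\text{in case (ii)}.\end{cases}$$

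All these forms vanish at $x^+$. For a small $\eta\in(0,1)$, define

$$X_r:=\{x\in B\mid\ell_j(x)\ge-3\eta,\ 1\le j\le r\},\qquad X:=X_{N+1}.$$

Each $X_r$ contains $0$ and $x^+$, and depends only on $v_1,\dots,v_r$. By (7), applied in the coordinates given by the unitary matrix,

$$x^{\mathrm T}F(x^+)=\sum_{j=1}^N\lambda_j\ell_j(x)-t^Nb_N(x)+\rho\big(a_{N+1}(x)-tb_{N+1}(x)\big). \tag{15}$$

We may assume $\hat x\in B$, since projecting the output onto $B$ can only help the procedure.

Consider a fictitious run in which the calls of round $r$ are answered by minimizing over $X_r$. The objectives of round $r$ then depend only on the seed and $v_1,\dots,v_{r-1}$. The answers depend in addition only on $v_r$. Put

$$\delta:=\exp\Big(-\frac{(d-N-1)\eta^4}{64R^4}\Big).$$

Let $x$ be an answer in round $r$. Given the seed and $v_1,\dots,v_{r-1}$, the vector $v_r$ is uniform on the unit sphere of their complex orthogonal complement. Lemma 9, with $Y=X_{r-1}$ and $h=b_{r-1}-3\eta$, shows that $b_r(x)\le\eta$ except with probability $8\delta$.

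Now condition on $v_r$ as well, which fixes $x$. By (b), we have $a_j(x)\ge-\eta$ and $b_j(x)\le\eta$ for all $j>r$, except with probability $2N\delta$. Together these inequalities give $\ell_j(x)\ge-3\eta$ for all $j>r$, so that $x\in X$.

The fictitious output depends only on the seed and $v_1,\dots,v_N$. By (b), except with probability $4\delta$,

$$|a_{N+1}(\hat x)|\le\eta,\qquad|b_{N+1}(\hat x)|\le\eta. \tag{16}$$

Thus, outside an event of probability at most $(Np(8+2N)+4)\delta$, every fictitious answer lies in $X$ and (16) holds. The first minimizer over $X_r$, if it lies in the subset $X$, is also the first minimizer over $X$. By induction on the rounds, the true run then coincides with the fictitious one. We estimate the error when this happens.

(i) The right side of (15) equals $\sum_{j\le N+1}\lambda_j\ell_j(x)$. Since $x^+\in X$, it follows from (1) and (2) that

$$\mu\|\bar x-x^+\|^2\le-(\bar x-x^+)^{\mathrm T}F(x^+)\le3\eta\sum_j\lambda_j.$$

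Comparing components along $v_{N+1}$ and using (16), we also have

$$\|\hat x-x^+\|\ge\rho\sqrt{1+t^2}-2\eta=t^NR_0-2\eta.$$

Take $R=2R_0$. For sufficiently small $\eta$, these two estimates give (i).

(ii) If $\hat x\in X$, the last constraint and (16) give $b_N(\hat x)\le4\eta/\rho$. Since $(x^+)^{\mathrm T}F(x^+)=-1$, equation (15) yields

$$G(\hat x)\ge(\hat x-x^+)^{\mathrm T}F(x^+)\ge1-3N\eta-\frac{4\eta}\rho-2\eta.$$

Choose $\rho$ and $R-R_0$ so small that $(1-\varepsilon)R^2/(2N)<1$. For sufficiently small $\eta$ we obtain (ii).

In both cases $R$ and $\eta$ depend only on $N$, $\varepsilon$ and $\mu/L$. The exceptional probability is therefore at most $\varepsilon$ once $d$ exceeds a suitable constant multiple of $\ln(2p)$. By averaging, some fixed choice of $v_1,\dots,v_{N+1}$ has exceptional probability at most $\varepsilon$ over the seed alone. This choice defines the required $X$. □

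## 5. Conclusion

When the feasible set is accessible only through minimization and the dimension is large enough, the best worst-case error factor for a strongly monotone affine variational inequality is $\sqrt{(L-\mu)/(L+\mu)}$ per minimization. Projections attain it. Other metrics, nonconvex objectives and joint minimization over copies of the feasible set do not improve it for deterministic procedures. For calls of order one, randomization and parallelism do not improve it either, in the limit of large dimension. We have not treated randomized procedures with calls of higher order, and for deterministic calls of higher order the optimal gap is determined only between $LR^2/(2N+1)$ and $LR^2/(2N)$.
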